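# Counting Without Matching: Nearly Instance-Optimal Tests for Statistical Sequence Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study statistical sequence matching with an unknown number of matches and databases of arbitrary size. Two databases each contain at most $M$ i.i.d. sequences over a finite alphabet $\mathcal X$, and two sequences are matched if they share the same unknown distribution. For every tuple of generating distributions, we determine how many symbols per sequence are needed to find the exact number of matches, up to a factor $O(|\mathcal X|^2\log^9(M|\mathcal X|/\delta))$. Here $\delta\le1/8$ is the error probability, and under every tuple a test may undercount with probability at most $\delta$. The answer is the length $N^*$ at which an observer who knows all distributions, but not the labels, detects any replacement of an unmatched source of one database by an unmatched source of the other. Every such sequential test has expected stopping time at least $N^*/4$ for some labeling. One randomized polynomial-time test, which knows no distribution, comes within the stated factor, both for counting and for identifying the matched pairs. Counting can be much cheaper than identifying. If the unmatched sources on opposite sides are at Hellinger distance at least $\epsilon$, then $N^*\le 64M/\epsilon^2$ however close the matched sources are, and this order is tight. For sources drawn uniformly from a cube inside a simplex of fixed dimension $d\ge2$, with one unmatched sequence per database, counting takes $M^{2/d}$ symbols and identifying takes $M^{4/d}$, with high probability and up to logarithmic factors.

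## I. Introduction

Gutman [1] showed how to classify a sequence when the candidate distributions are known only through training data. Unnikrishnan [2] extended this problem to two databases of sequences, where the task is to find the pairs that come from a common source. The extension models de-anonymization from histograms [3]. Zhou *et al.* [4] allowed the number of matches to be unknown and gave a test that first estimates this number and then identifies the pairs. Zhou, Wang, Wei and Wang [5] derived achievable error exponents for sequential tests in that setting, and Zhou [6] recently gave low-complexity tests based on pairwise scores.

For an unknown number of matches, these studies leave two gaps. They contain no converse, and [5] lists finding one as an open problem. They also fix the database sizes while the sequence length grows, whereas de-anonymization involves very many users. An example in [5, Section IV-B] indicates why the size matters: the cheapest way to add a spurious match may be to reroute true matches. In a large database such routes can be long and numerous. The number of matches is then a global property of the data, and pairwise distances do not describe how hard it is to find.

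Several related models have been studied. For noisy Gaussian vectors, Minasyan *et al.* [7] recover a matching of unknown size, assuming that all non-matching pairs are separated. Kunisky and Niles-Weed [8] found recovery thresholds for randomly placed points. Dependence between unlabeled databases can be tested without recovering the matching when the joint law is known; see [9] and its references. Closest in spirit, Holroyd and Soo [10] and Peres and Sly [11] asked when the deletion of one point from a known, randomly perturbed lattice can be detected.

In this paper the configuration of sources is arbitrary and unknown, and any number of them may be unmatched. We determine the sample length needed on each instance, up to a factor that is quadratic in the alphabet size and polylogarithmic in the other parameters.

### A. Main Contributions

We first consider arbitrary databases. We give a polynomial-time test that rarely undercounts and that finds the exact number of matches once the length exceeds $N^*$ by the above factor (Theorem 1). We prove a converse for all sequential tests that rarely undercount, including tests designed for the given distributions (Theorem 2). As in competitive distribution testing [12], the benchmark knows the instance up to relabeling. We also give a sequential version that needs no prescribed length (Theorem 3).

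We next evaluate $N^*$, in the worst case (Theorem 4) and for uniformly drawn sources with any number of unmatched sequences (Theorem 5). These results show that counting can be polynomially cheaper than identifying. They also show that the divergence which limits the exponents in [4], [5] can underestimate the required length by a polynomial factor.

The main step is to randomize the data so that the noise caused by the matched users has a known law, although their distributions remain unknown. This step is in the spirit of Bernoulli factories [13]. We combine it with ball growing [14], switching along alternating paths [15], and a decomposition into identically distributed clones [11], [16].

### B. Organization for the Rest of the Paper

Section II states the problem. Section III gives the test and the results for arbitrary databases, and Section IV evaluates them. Sections V and VI contain the proofs, and Section VII concludes.

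## II. Problem Formulation and Existing Results

### Notation

We write $[M]=\{1,\dots,M\}$ and $y_+=\max\{y,0\}$, and $e_t$ is the $t$-th unit vector. Logarithms are natural. The type of a sequence is its empirical distribution. Total variation distance is denoted by $\mathrm{TV}$, and
$$H(P,Q):=\|\sqrt P-\sqrt Q\|_2,\qquad \rho(P,Q):=\|\sqrt P-\sqrt Q\|_\infty .$$
We use the standard facts that $\mathrm{TV}^2\le H^2\le \mathrm{KL}\le\chi^2$, that $H^2$ is subadditive over products, and that
$$1-\mathrm{TV}(P,Q)\le\sum_x\sqrt{P(x)Q(x)}\le\sqrt{1-\mathrm{TV}(P,Q)^2}.\tag{1}$$
The letters $C,c$ denote positive constants that may change from line to line.

### A. System Model

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$. The first database holds $M_1$ sequences, the $i$-th being i.i.d. from $P_i$. The second holds $M_2$ sequences, the $j$-th being i.i.d. from $Q_j$. All sequences are independent, and the distributions within a database are distinct. Put $M:=\max\{M_1,M_2\}$ and $\theta:=(P^{M_1},Q^{M_2})$.

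The true matching is $\mathcal M:=\{(i,j):P_i=Q_j\}$, and $K:=|\mathcal M|$. Let $\mathcal A\subseteq[M_1]$ and $\mathcal B\subseteq[M_2]$ be the sets of unmatched indices. By time $n$, the first $n$ symbols of every sequence have been observed. This is the model of [5] with equal sampling rates.

### B. Performance Metric

A test consists of a stopping time $\tau\ge1$ and an output matching $\hat{\mathcal M}$, and it may be randomized. Put $\hat K:=|\hat{\mathcal M}|$. We call a test *$\delta$-reliable* if
$$\Pr\{\hat K<K\}\le\delta\quad\text{under every tuple }\theta .\tag{2}$$
This is a generalized Neyman–Pearson constraint. It is one-sided because an unmatched pair can be arbitrarily close to a matched one.

A *relabeling* of $\theta$ permutes the indices within each database. Let $N_{\rm c}(\theta,\delta)$ be the infimum of all $N$ such that some $\delta$-reliable test satisfies
$$\mathsf E[\tau]\le N\quad\text{and}\quad\Pr\{\hat K\ne K\}\le\delta$$
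under every relabeling of $\theta$. Define $N_{\rm m}(\theta,\delta)$ in the same way with the error event $\{\hat{\mathcal M}\neq\mathcal M\}$. These are the optimal lengths for *counting* and for *identifying*. In both definitions the test may be designed for $\theta$.

### C. Existing Results

The tests in [4], [5] score a pair by
$$\mathrm{GJS}(P,Q):=\mathrm{KL}\big(P\,\|\,\tfrac{P+Q}2\big)+\mathrm{KL}\big(Q\,\|\,\tfrac{P+Q}2\big).$$
The inequalities $H^2\le\mathrm{KL}\le\chi^2$ give $H^2/2\le\mathrm{GJS}\le2H^2$. When $\mathcal A$ and $\mathcal B$ are nonempty, define
$$\kappa:=\min_{\mathcal M'}\sum_{(i,j)\in\mathcal M'}\mathrm{GJS}(P_i,Q_j),$$
where $\mathcal M'$ ranges over matchings of size $K+1$.

The mismatch exponent guaranteed by [5, Theorem 3] is positive only if a threshold $\lambda$ is smaller than $\kappa$. The probability that the score of the true matching exceeds $\lambda$ is bounded there by $(n+2)^{2K|\mathcal X|}e^{-n\lambda}$. These bounds are therefore informative only when
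$$n>2K|\mathcal X|/\kappa.\tag{3}$$

## III. Main Results for Arbitrary Databases

### A. Preliminaries

Let $\mathbb S_n$ be the law of the *unordered* collection of the length-$n$ sequences in the first database. Let $\mathbb S_n^{a\to R}$ be this law after $P_a$ is replaced by a distribution $R$. Define
$$N(a,R):=\inf\big\{n\ge1:\ \mathrm{TV}(\mathbb S_n,\mathbb S_n^{a\to R})\ge\tfrac12\big\},\qquad N^*:=\max_{a\in\mathcal A,\,b\in\mathcal B}N(a,Q_b).\tag{4}$$
If $\mathcal A$ or $\mathcal B$ is empty, put $N^*:=1$. Thus $N(a,R)$ is the length at which an observer who knows every distribution detects one specified replacement from unlabeled data.

Let $\nu(y)$ be the largest number of disjoint pairs $(a,b)\in\mathcal A\times\mathcal B$ with $N(a,Q_b)>y$. Finally, let
$$\Delta:=\min_{(i,j)\notin\mathcal M}H(P_i,Q_j),$$
with $\Delta:=\sqrt2$ if there is no such pair.

### B. Test Design and Intuition

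Suppose that we divide the simplex into cells and subtract the numbers of types that the two databases place in each cell. A matched pair cancels unless its types fall in different cells. The difference is therefore the signal from the unmatched users plus a noise, whose law depends on the unknown distributions of users near cell boundaries. Step 1 below makes such users rare. Step 2 adds randomness that gives the total noise a known law. Step 3 decodes the signal by penalized likelihood.

Fix $n\ge1$ and $\delta\in(0,1)$, and set
$$\ell:=\Big\lceil\log\frac{16M|\mathcal X|}{\delta}\Big\rceil\ge4,\qquad L:=2\ell,\qquad m:=50\ell,\qquad D:=500\ell^2,\qquad n_1:=\Big\lfloor\frac n{L+1}\Big\rfloor .$$
If $n_1=0$, the test outputs any matching of size $\min\{M_1,M_2\}$. Otherwise put $\sigma:=\sqrt{2\ell/n_1}$. From the $i$-th sequence of the first database, cut $L+1$ disjoint blocks of length $n_1$, with types $\hat P_i,\hat P_{i,1},\dots,\hat P_{i,L}$. Let $\hat Q_j$ be the type of the first $n_1$ symbols of the $j$-th sequence of the second database.

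**Step 1 (cells).** Start with $\mathcal I_1=[M_1]$. While $\mathcal I_t\neq\emptyset$, let $c_t:=\min\mathcal I_t$ and
$$\mathcal N_t(s):=\{i\in\mathcal I_t:\rho(\hat P_i,\hat P_{c_t})\le4s\sigma\}.$$
Let $s_t$ be the least integer $s\ge0$ with $|\mathcal N_t(s+1)|\le(1+1/D)|\mathcal N_t(s)|$. Define the *core* $\mathcal C_t:=\mathcal N_t(s_t)$ and the *shell* $\mathcal F_t:=\mathcal N_t(s_t+1)\setminus\mathcal C_t$, and put $\mathcal I_{t+1}:=\mathcal I_t\setminus\mathcal C_t$.

Let $T$ be the number of rounds. Let $h(i)$ be the index of the core that contains $i$, and let $\mathcal V_i:=\{t:i\in\mathcal F_t\}$. The *cell* $\phi(R)$ of a distribution $R$ is the least $t$ with $\rho(R,\hat P_{c_t})\le(4s_t+2)\sigma$, or $0$ if there is none. Put $\phi_i(R):=\phi(R)$ if $\phi(R)\in\mathcal V_i$, and $\phi_i(R):=h(i)$ otherwise.

On the vertex set $\{0,\dots,T\}$, let $G_i$ be the star that joins $h(i)$ to each $t\in\mathcal V_i$ by $m$ parallel edges. Let the multigraph $G$ consist of $L+1$ copies of every $G_i$. Orient all edges independently and uniformly, and let $g_i$ and $\pi$ be the laws of the in-degree vectors of $G_i$ and $G$.

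**Step 2 (randomization).** Put $\psi_{i,h(i)}:=0$ and, for $t\in\mathcal V_i$,
$$\psi_{i,t}(\zeta):=\frac{m+1-2\zeta(t)}{m+1-\zeta(t)}\,\mathbb 1\{20\ell<\zeta(t)\le30\ell\}\in[-\tfrac12,\tfrac12].$$
For each $i$, let $t_{i,j}:=\phi_i(\hat P_{i,j})$. Draw $\zeta_0,\dots,\zeta_L$ independently from $g_i$ and compute
$$f_0:=1,\qquad f_j:=1+\psi_{i,t_{i,j}}(\zeta_j)f_{j-1}\in[0,2].$$
Accept the draw with probability $f_L/2$, and otherwise repeat it. Let $\xi_i:=\zeta_0+\dots+\zeta_L$ for the accepted draw. Form the integer vector
$$z:=\sum_{j\in[M_2]}e_{\phi(\hat Q_j)}+\sum_{i\in[M_1]}\big(\xi_i-e_{h(i)}\big).$$

**Step 3 (counting).** Define
$$\mathrm{ex}(w):=\sum_t\big(w(t)-z(t)\big)_+,\qquad \Psi(w):=\pi(w)\,e^{-4\ell\,\mathrm{ex}(w)}.$$
Find a vector $\hat w$ with $\pi(\hat w)>0$ and
$$\Psi(\hat w+e_u-e_v)\le4\Psi(\hat w)\quad\text{for all }u,v\in[T].\tag{5}$$
Appendix B does this by randomized local search. Put $\bar K:=M_1-\mathrm{ex}(\hat w)$. Let $\hat{\mathcal A}$ be the list that contains $c_t$ exactly $(\hat w(t)-z(t))_+$ times, for each $t\in[T]$.

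**Step 4 (output).** Among the pairs with $\rho(\hat P_i,\hat Q_j)\le2\sigma$, output a largest matching $\hat{\mathcal M}$ of size at most $\bar K_+$.

### C. Results and Discussions

Put $\Lambda:=10^{13}|\mathcal X|^2\ell^9$.

**Theorem 1.** *The test runs in expected time polynomial in $M$, $n$, $|\mathcal X|$ and $\log(1/\delta)$. Under every tuple $\theta$, the following hold together with probability at least $1-\delta$.*

1. *$K\le\hat K\le K+\nu(n/\Lambda)$. In particular, $\hat K=K$ if $n\ge\Lambda N^*$.*
2. *If $n\ge\Lambda N^*$, there is a bijection $a\mapsto\hat a$ from $\mathcal A$ to the entries of $\hat{\mathcal A}$ such that $N(a,P_{\hat a})>n/\Lambda$.*
3. *If $n\ge\Lambda/\Delta^2$, then $\hat{\mathcal M}=\mathcal M$.*

**Theorem 2.** *For every tuple $\theta$ and every $\delta\le1/8$,*
$$\frac{N^*}4\le N_{\rm c}(\theta,\delta)\le\Lambda N^*,\qquad \frac1{32\Delta^2}\le N_{\rm m}(\theta,\delta)\le\Big\lceil\frac\Lambda{\Delta^2}\Big\rceil .$$

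Both theorems are proved in Section V. The bounds on $N_{\rm m}$ are elementary and serve as a comparison. The substance is the upper bound on $N_{\rm c}$. The observer in (4) decides between two simple hypotheses. The test knows none of the distributions and must exclude every way of explaining the data with an extra match. Theorem 2 says that this costs at most the factor $\Lambda$.

No separation among the matched sources is assumed. Claim 2 of Theorem 1 adds that the test locates each unmatched source of the first database to within a replacement that the observer misses at length $n/\Lambda$.

We have not optimized $\Lambda$, and its value is far too large for practical use. Some dependence on $M$ is unavoidable, however. Take $M$ distinct Bernoulli parameters in $[1/4,1/2]$ for the first database, and shift them all by $\eta$ for the second. For small $\eta$ we have $K=0$ and the labels can be read from the types, so $N^*\le C/\eta^2$. Replacing $P_i$ by $Q_i$ for a uniformly random $i$ gives a mixture within $\chi^2$-divergence $e^{Cn\eta^2}/M$ of the original law. The argument of Section V-B then gives $N_{\rm c}\ge c\eta^{-2}\log M$ for large $M$.

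### D. Benefit of Sequentiality

The converse covers sequential tests, while our test has fixed length. On every instance, sequentiality therefore saves at most a factor $O(\Lambda)$ in length. Its other use is to remove the need to choose $n$. Let $\Lambda_0$ be the value of $\Lambda$ at $\delta=1/4$.

**Theorem 3.** *Let $\delta\le1/8$. There are estimates $(\hat K_n)_{n\ge1}$, each computed from the data up to time $n$, such that under every tuple*
$$\Pr\{\exists n:\hat K_n<K\}\le\delta,\tag{6}$$
*and $\tau_K:=\inf\{n:\hat K_n\le K\}$ satisfies*
$$\mathsf E[\tau_K]\le C\Lambda_0N^*\log\frac{\log(\Lambda_0N^*)}{\delta}.$$
*Any estimates that satisfy (6) under every tuple have $\mathsf E[\tau_K]\ge N^*/4$ under some relabeling of $\theta$.*

The proof is in Appendix C. The time $\tau_K$ is the stopping time of the sequential test that rejects the claim of more than $K$ matches.

## IV. Main Results for Worst-Case and Random Databases

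Assume that $\mathcal A$ and $\mathcal B$ are nonempty, and let $\epsilon:=\min_{a\in\mathcal A,\,b\in\mathcal B}H(P_a,Q_b)$.

**Theorem 4.** *Every such tuple satisfies*
$$\frac1{8\kappa}\le N^*\le\frac{64M}{\epsilon^2}.$$
*For every $M$ and $\epsilon\in(0,\sqrt2]$, there is a tuple of binary sources with $K=M-1$, $N^*\ge M/(5\epsilon^2)$ and $\kappa\le3\epsilon^2/M$.*

For a fixed alphabet, the worst-case counting length is thus $M/\epsilon^2$ up to polylogarithmic factors, and the upper bound holds for any number of unmatched sequences. On the extremal tuple, (3) requires order $M^2/\epsilon^2$ symbols. The identification length has no upper bound in terms of $M$ and $\epsilon$, since $\Delta$ can be arbitrarily small.

For random databases, fix $d:=|\mathcal X|-1$ and let $M_1=M_2=M$ and $K=M-U$, where $U=U(M)\in[M]$. Draw the $M+U$ distinct sources independently, with their first $d$ coordinates uniform on $[\frac1{4d},\frac1{2d}]^d$. We write $\approx$ for equality up to factors $(\log M)^{O(1)}$, where the constants depend only on $d$.

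**Theorem 5.** *With probability tending to one as $M\to\infty$,*
$$N^*\approx\begin{cases}\max\{MU^2,\ U^4\},&d=1,\\ \max\{M^{2/d},\ U^{4/d}\},&d\ge2,\end{cases}\qquad\qquad \Delta^{-2}\approx M^{4/d}.$$
*If $U=1$, then also $\kappa^{-1}\approx M^{1/d}$.*

By Theorem 2, for fixed $\delta\le 1/8$ these are the optimal lengths for counting and identifying. The second agrees with the exact recovery scale found in [8] for Gaussian points.

Take $U=1$ and $d\ge2$. Counting needs about the square root of the length needed for identifying, and about the square of $1/\kappa$. Hence $\kappa$, which measures only the cheapest rerouting, does not determine the sample complexity. For $d=1$, counting needs about $M$ symbols and identifying needs about $M^4$.

## V. Proof for Arbitrary Databases (Theorems 1 and 2)

### A. Achievability

If $n_1=0$, then $n<\Lambda/2$. Claim 1 holds because $K+\nu(n/\Lambda)=\min\{M_1,M_2\}$, and the other claims are vacuous. We therefore assume $n_1\ge1$, which gives $n_1\ge n/(5\ell)$.

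#### 1) Types and cells

The next lemma is proved in Appendix A.

**Lemma 1.** *(i) The type $\hat P$ of $n_1$ i.i.d. symbols from $P$ satisfies $\Pr\{\rho(\hat P,P)>\sigma\}\le2|\mathcal X|e^{-n_1\sigma^2}$.*

*(ii) Let $r>0$ and $n_0\ge1$ satisfy $8|\mathcal X|r\sqrt{n_0}\le1$. For every distribution $R$ there is a probability measure $\mu$ on $\mathcal X^{n_0}$ such that $P^{n_0}\ge\mu/2$ whenever $\rho(P,R)\le r$.*

If $(i,j)\in\mathcal M$, put $\hat P_{i,*}:=\hat Q_j$. If $i\in\mathcal A$, let $\hat P_{i,*}$ be the type of an additional independent block from $P_i$, used only in the analysis.

Let $\mathcal E_1$ be the event that every block type is within $\rho$-distance $\sigma$ of its source. There are at most $M(L+3)$ blocks, so
$$\Pr(\mathcal E_1^{\rm c})\le2|\mathcal X|M(2\ell+3)e^{-2\ell}\le\delta/8 .$$

The choice of $s_t$ gives $(1+1/D)^{s_t}\le M$ and $D|\mathcal F_t|\le|\mathcal C_t|$. Since the cores are disjoint,
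$$s_t\le2D\ell,\qquad |E(G)|=(L+1)m\sum_t|\mathcal F_t|\le M.\tag{7}$$

We claim that
$$\rho(R,\hat P_i)\le2\sigma\ \Longrightarrow\ \phi(R)=\phi_i(R).\tag{8}$$
Indeed, $R$ lies in the ball that defines cell $h(i)$, so $t:=\phi(R)\in[h(i)]$. If $t<h(i)$, then $i\in\mathcal I_t\setminus\mathcal C_t$ and $\rho(\hat P_i,\hat P_{c_t})\le4(s_t+1)\sigma$. Hence $t\in\mathcal V_i$.

Define
$$t_{i,*}:=\phi_i(\hat P_{i,*}),\qquad W_i:=\xi_i+e_{t_{i,*}}-e_{h(i)},\qquad W:=\sum_iW_i .$$
On $\mathcal E_1$, (8) shows that the matched users cancel in $W-z$. Therefore
$$W-z=\sum_{a\in\mathcal A}e_{u_a}-\sum_{b\in\mathcal B}e_{v_b},\qquad u_a:=\phi(\hat P_{a,*})\in[T],\quad v_b:=\phi(\hat Q_b).\tag{9}$$

#### 2) The law of the noise

**Lemma 2.** *Conditionally on $(\hat P_i)_{i\in[M_1]}$, the law of $W$ is within total variation distance $\frac32Me^{-\ell}$ of $\pi$.*

*Proof.* We write convolution of signed measures as a product and use the $\ell_1$ norm. Fix $i$ and put $g:=g_i$. Let $S_t$ be the unit mass at $e_t-e_{h(i)}$, and let $k_t$ be the signed measure $\zeta\mapsto\psi_{i,t}(\zeta)g(\zeta)$. We first show that
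$$k_t\text{ has total mass }0,\qquad\|k_t\|\le\tfrac12,\qquad\|k_t-(g-S_tg)\|\le2e^{-\ell}.\tag{10}$$

This is trivial for $t=h(i)$. Under $g$, the coordinates $\zeta(t)$ with $t\in\mathcal V_i$ are independent, have law $\beta:=\mathrm{Bin}(m,\frac12)$, and determine $\zeta$. We have
$$\beta(j)-\beta(j-1)=\beta(j)\,\frac{m+1-2j}{m+1-j}\qquad(0\le j\le m).$$
So $k_t$ is the restriction of $g-S_tg$ to $\{20\ell<\zeta(t)\le30\ell\}$. Its total mass telescopes to $\beta(30\ell)-\beta(20\ell)=0$. The norm of the discarded part telescopes to $2\beta(20\ell)$, which is at most $2e^{-\ell}$ by Hoeffding's inequality. The remaining bound in (10) follows from $|\psi_{i,t}|\le\frac12$.

By (10), each $f_j$ has mean one for any values of the $t_{i,j}$. Given these values, $\xi_i$ therefore has law $gF_L$, where $F_0$ is the unit mass at zero and
$$F_j=g^j+k_{t_{i,j}}F_{j-1}.$$

The variables $t_{i,*},t_{i,1},\dots,t_{i,L}$ are conditionally i.i.d. Put $\bar S:=\mathsf E[S_{t_{i,1}}]$ and $\bar k:=\mathsf E[k_{t_{i,1}}]$. Then $W_i$ has law $\bar Sg\bar F$, where $\bar F=\sum_{j=0}^L\bar k^jg^{L-j}$ is a probability measure. Since $(g-\bar k)\bar F=g^{L+1}-\bar k^{L+1}$,
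$$\|\bar Sg\bar F-g^{L+1}\|\le\|\bar Sg-(g-\bar k)\|+\|\bar k\|^{L+1}\le2e^{-\ell}+2^{-L-1}\le3e^{-\ell}.$$
The $W_i$ are conditionally independent and $\pi=\prod_ig_i^{L+1}$, so the lemma follows. ∎

For $\pi(w)>0$ and $u,v\in[T]$, define
$$r_w(u,v):=\frac{\pi(w-e_u+e_v)}{\pi(w)},\qquad o(u,v):=\sum_w\min\{\pi(w),\pi(w-e_u+e_v)\}.$$
Call $u$ and $v$ *close* if $o(u,v)>e^{-8\ell}$. Every cell in $[T]$ is close to itself.

Let $\mathcal E_2$ be the event that $\pi(W)>0$ and, for all $u,v\in[T]$,
$$r_W(u,v)\le e^{2\ell},\qquad\text{and}\qquad r_W(u,v)<e^{-6\ell}\ \text{ unless $u$ and $v$ are close}.\tag{11}$$
Under $\pi$, the ratio $r_w(u,v)$ has mean at most one, and it reaches $e^{-6\ell}$ with probability at most $e^{6\ell}o(u,v)$. Markov's inequality, a union bound and Lemma 2 give
$$\Pr(\mathcal E_2^{\rm c})\le2M^2e^{-2\ell}+\tfrac32Me^{-\ell}\le\delta/8 .$$

#### 3) An exchange property

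**Lemma 3.** *If $\pi(w)\pi(w')>0$, we can write $w-w'=\sum_s(e_{u_s}-e_{v_s})$ so that, for every $s$,*
$$w(u_s)>w'(u_s),\qquad w(v_s)<w'(v_s),\qquad r_w(u_s,v_s)\,r_{w'}(v_s,u_s)\ge M^{-2}.$$

*Proof.* A *slot* at vertex $t$ is a pair $(t,j)$ with $j\ge1$. For a set $\mathcal S$ of slots, let $Z(\mathcal S)$ count the bijections from $E(G)$ to $\mathcal S$ that send each edge to a slot at one of its endpoints. If $\mathcal S$ has $w(t)$ slots at each $t$, then
$$Z(\mathcal S)=2^{|E(G)|}\,\pi(w)\prod_tw(t)!\,.\tag{12}$$

Let $\mathcal S:=\{(t,j):j\le w(t)\}$, and define $\mathcal S'$ from $w'$ in the same way. Choose such bijections $\omega$ onto $\mathcal S$ and $\omega'$ onto $\mathcal S'$, uniformly and independently. Start at a slot in $\mathcal S\setminus\mathcal S'$ and apply $\omega'\circ\omega^{-1}$ until a slot in $\mathcal S'\setminus\mathcal S$ is reached. The resulting alternating paths pair the slots of these two sets.

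Fix a slot $p\in\mathcal S\setminus\mathcal S'$ at $u$ and a slot $p'\in\mathcal S'\setminus\mathcal S$ at $v$. If they are paired, exchange the values of $\omega$ and $\omega'$ on the edges of their path. This gives bijections onto $\mathcal S-p+p'$ and $\mathcal S'+p-p'$. The operation is injective, because the path can be traced again from $p$. By (12),
$$\Pr\{p,p'\text{ are paired}\}\le r_w(u,v)\,r_{w'}(v,u)\,\frac{w(v)+1}{w(u)}\cdot\frac{w'(u)+1}{w'(v)}\le r_w(u,v)\,r_{w'}(v,u).$$
The last step uses $w'(u)<w(u)$ and $w(v)<w'(v)$.

By (7), there are at most $M^2$ choices of $(p,p')$. So with positive probability, the pairing uses no pair whose product of ratios is below $M^{-2}$. Any such pairing proves the lemma. ∎

#### 4) Comparison with the observer

Put $r:=25D\ell\sigma$.

**Lemma 4.** *Suppose that $\rho(\hat P_i,P_i)\le\sigma$ for all $i$. Let $u,v\in[T]$ be close, and let $a\in[M_1]$ and a distribution $R$ satisfy $\rho(P_a,\hat P_{c_u})\le r$ and $\rho(R,\hat P_{c_v})\le r$. Then $N(a,R)>n/\Lambda$.*

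*Proof.* Treat the cells and $G$ as fixed, and let $n_0:=\lfloor(8|\mathcal X|r)^{-2}\rfloor$. We show that
$$n_0+1\le67\ell\,N(a,R).\tag{13}$$
This suffices, because
$$n_0+1>\frac{n_1}{2\cdot10^{10}|\mathcal X|^2\ell^7}\ge\frac{n}{10^{11}|\mathcal X|^2\ell^8}.$$
We may assume that $n_0\ge1$ and $N(a,R)<\infty$. Let $\mu_t$ be the measure given by Lemma 1(ii) for the center $\hat P_{c_t}$.

For each $t$ and each $i\in\mathcal F_t$, choose a *team* of $D$ users from $\mathcal C_t$. Since $D|\mathcal F_t|\le|\mathcal C_t|$, all teams can be chosen disjoint. Remove $a$ from its team, if it has one. Each team retains at least $4m'$ members, where $m':=(L+1)m$.

Let $i'$ belong to the team of $(t,i)$. By the triangle inequality and (7), $P_{i'}$ is within $(24D\ell+5)\sigma\le r$ of both $\hat P_{c_t}$ and $\hat P_{c_{h(i)}}$. Hence
$$P_{i'}^{n_0}\ge\tfrac12\cdot\tfrac{\mu_t+\mu_{h(i)}}2 .$$
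We can therefore generate a fresh sequence for $i'$ by tossing a fair coin. On heads, choose $t$ or $h(i)$ uniformly and draw from the corresponding measure $\mu$. On tails, draw from the residual law. Similarly, on heads user $a$ draws from $\mu_u$ under $\mathbb S_{n_0}$ and from $\mu_v$ under $\mathbb S_{n_0}^{a\to R}$.

By Hoeffding's inequality, with probability at least $\frac12(1-Me^{-m'/2})\ge\frac14$ user $a$ has heads and every team has at least $m'$ heads. Condition on any such outcome of the coins. The choices made by the first $m'$ heads of all teams form a uniform orientation of $G$, with in-degree vector $W'\sim\pi$.

The unordered database now consists of two independent parts. One has the same law in both experiments. The other contains $(W'+e_u)(t)$ independent draws from each $\mu_t$ in the first experiment, and $(W'+e_v)(t)$ such draws in the second. Data processing and convexity give
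$$1-\mathrm{TV}(\mathbb S_{n_0},\mathbb S_{n_0}^{a\to R})\ge\tfrac14\,o(u,v)>\tfrac14e^{-8\ell}.\tag{14}$$

On the other hand, let $j:=\lfloor n_0/N(a,R)\rfloor$. Cutting every sequence into blocks produces $j$ independent unordered databases of length $N(a,R)$. By (1), the left side of (14) is at most $(\sqrt3/2)^j\le e^{-j/8}$. So $j\le64\ell+11$, and $n_0+1\le(j+1)N(a,R)\le67\ell N(a,R)$. ∎

#### 5) Error analysis

The local search in Appendix B fails with probability at most $\delta/8$. Assume that it succeeds and that $\mathcal E_1$ and $\mathcal E_2$ hold. This has probability at least $1-\delta$.

Apply Lemma 3 with $w=W$ and $w'=\hat w$. Vertex $0$ is isolated in $G$, so all $u_s$ and $v_s$ lie in $[T]$. Put
$$\partial_s:=\mathrm{ex}(\hat w+e_{u_s}-e_{v_s})-\mathrm{ex}(\hat w)\in\{-1,0,1\}.$$
By (5) and Lemma 3,
$$M^{-2}\le4e^{4\ell\partial_s}\,r_W(u_s,v_s).\tag{15}$$

*No undercounting.* If $\partial_s=-1$, then (11) and (15) give $M^{-2}\le4e^{-2\ell}$, which is false. So $\partial_s\ge0$ for all $s$. The function $\mathrm{ex}$ is a sum of convex functions of single coordinates, and the exchanges move each coordinate in one direction only. Therefore
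$$\mathrm{ex}(W)-\mathrm{ex}(\hat w)\ge\sum_s\partial_s\ge0 .$$
By (9), $\mathrm{ex}(W)\le|\mathcal A|=M_1-K$. Hence $\bar K\ge K$.

*No excessive overcounting.* Since $\partial_s\le1$, (15) gives $r_W(u_s,v_s)\ge e^{-6\ell}$. By (11), $u_s$ and $v_s$ are close. Using (9), we have
$$\Big(\sum_{a\in\mathcal A}e_{u_a}+(z-\hat w)_+\Big)-\Big(\sum_{b\in\mathcal B}e_{v_b}+(\hat w-z)_+\Big)=\sum_s(e_{u_s}-e_{v_s}).$$
View each bracket as a collection of tokens on the cells. Pair tokens of the two collections within the same cell as far as possible, and pair the remaining ones according to the $(u_s,v_s)$.

Because $\hat w(0)=0\le z(0)$, the tokens of $(\hat w-z)_+$ are exactly the entries of $\hat{\mathcal A}$. So each $a\in\mathcal A$ receives its own partner, which is either some $b\in\mathcal B$ or an entry $\hat a$ of $\hat{\mathcal A}$. The partner lies in a cell $v\in[T]$ that is close to $u_a$.

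Let $R$ be $Q_b$ or $P_{\hat a}$, respectively. On $\mathcal E_1$, both $\rho(P_a,\hat P_{c_{u_a}})$ and $\rho(R,\hat P_{c_v})$ are at most $(8D\ell+3)\sigma\le r$. Lemma 4 gives $N(a,R)>n/\Lambda$. Thus at most $\nu(n/\Lambda)$ elements of $\mathcal A$ have partners in $\mathcal B$, and
$$|\mathcal A|\le\nu(n/\Lambda)+\mathrm{ex}(\hat w),\qquad\text{that is,}\qquad\bar K\le K+\nu(n/\Lambda).$$

*The three claims.* On $\mathcal E_1$, every pair of $\mathcal M$ is eligible in Step 4. So $K\le\hat K\le\bar K$, which proves Claim 1.

If $n\ge\Lambda N^*$, all partners lie in $\hat{\mathcal A}$. This list has $\mathrm{ex}(\hat w)\le|\mathcal A|$ entries, which proves Claim 2.

Finally, an eligible pair outside $\mathcal M$ would give $\Delta^2\le16|\mathcal X|\sigma^2<\Lambda/n$. If $n\ge\Lambda/\Delta^2$, the eligible pairs are therefore exactly $\mathcal M$, and Claim 3 follows from $\bar K\ge K$.

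This proves Theorem 1 and the upper bounds in Theorem 2.

### B. Converse

Consider a $\delta$-reliable test that counts correctly with probability at least $1-\delta$ and has $\mathsf E[\tau]\le N$ under every relabeling of $\theta$. Since $\tau\ge1$, we may assume that $N^*\ge2$. It is finite by Theorem 4.

Let $(a,b)$ attain the maximum in (4), and form $\theta'$ by replacing $P_a$ with $Q_b$. This is a valid tuple with $K+1$ matches. Under both tuples, relabel the first database uniformly at random. The data up to time $N^*-1$ then have laws at total variation distance less than $1/2$.

By (2), the event $\{\tau<N^*,\ \hat K\le K\}$ has probability at most $\delta$ under $\theta'$. Under $\theta$ it therefore has probability at most $\frac12+\delta$. It follows that
$$\Pr\{\tau\ge N^*\}\ge\tfrac12-2\delta\ge\tfrac14,$$
and $N\ge N^*/4$.

For identification, the case without a pair outside $\mathcal M$ is trivial. Otherwise let $(i,j)\notin\mathcal M$ attain $\Delta$. If $i$ and $j$ are both unmatched, then $N_{\rm m}\ge N_{\rm c}\ge N^*/4\ge1/(16\Delta^2)$, by (16) below.

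If $j$ is matched to $i'$, exchange the labels $i$ and $i'$. If instead $i$ is matched to $j'$, exchange $j$ and $j'$. This relabeling changes $\mathcal M$, and it changes the law of the data up to time $n$ by at most $\sqrt{2n}\,\Delta$ in total variation. The same two-point argument gives $\Pr\{\tau\ge1/(8\Delta^2)\}\ge\frac14$. This completes the proof of Theorem 2.

## VI. Proof for Worst-Case and Random Databases (Theorems 4 and 5)

### A. Worst-Case Databases

A *chain* from $a\in\mathcal A$ to $b\in\mathcal B$ is a list $R_0=P_a,R_1,\dots,R_s=Q_b$ in which $R_0,\dots,R_{s-1}$ are distinct sources of the first database. Giving the user with source $R_{j-1}$ the law $R_j$, for every $j\in[s]$, produces $\mathbb S_n^{a\to Q_b}$. Subadditivity of $H^2$ therefore yields
$$N(a,Q_b)\ge\Big(4\sum_{j=1}^sH^2(R_{j-1},R_j)\Big)^{-1}.\tag{16}$$
Every matching of size $K+1$ contains the new pairs of an augmenting path for $\mathcal M$, and such a path defines a chain. Together with $\mathrm{GJS}\ge H^2/2$, this gives $N^*\ge1/(8\kappa)$.

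For the upper bound, fix $(a,b)\in\mathcal A\times\mathcal B$ and let $n':=\lceil2/\epsilon^2\rceil\le4/\epsilon^2$. By (1), there is a set $\mathcal G\subseteq\mathcal X^{n'}$ with $P_a^{n'}(\mathcal G)-Q_b^{n'}(\mathcal G)\ge\frac12$. Take $16M$ blocks of length $n'$ from every sequence of the first database, and count the blocks that lie in $\mathcal G$.

This count does not use the labels. Its variance is at most $4M^2$ under both laws, and the two means differ by at least $8M$. By Chebyshev's inequality, a threshold at the midpoint errs with probability at most $\frac14$ under each law. Hence $N(a,Q_b)\le16Mn'\le64M/\epsilon^2$.

For the extremal tuple, choose $\vartheta\in(0,\pi/2]$ with $2\sin(\vartheta/2)=\epsilon$, so that $\vartheta^2\le\frac54\epsilon^2$. Let $R_j:=\mathrm{Bern}(\sin^2(j\vartheta/M))$. Put $R_0,\dots,R_{M-1}$ in the first database and $R_1,\dots,R_M$ in the second. Then $H(R_0,R_M)=\epsilon$ and $\sum_jH^2(R_{j-1},R_j)\le\vartheta^2/M$. The claims follow from (16) and $\mathrm{GJS}\le2H^2$.

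### B. Random Databases

Here the constants depend on $d$. Identify a distribution with its first $d$ coordinates, and rescale the cube to $[0,1]^d$. On this cube $H$ is comparable to Euclidean distance, so we let $\epsilon$ and $\Delta$ denote Euclidean distances. Statements about the sources hold with probability tending to one.

#### 1) Typical configuration

Divide the cube into boxes of side $w:=1/\lfloor(M/(20\log M))^{1/d}\rfloor$. By Chernoff's bound, every box contains between $2$ and $C\log M$ sources of the first database.

Next, the least distance between two independent uniform samples of size $u\le M$ lies in
$$\big[u^{-2/d}/\log M,\ u^{-2/d}\log M\big].$$
The lower end follows from a union bound. For the upper end, let $y:=u^{-2/d}\log M$. If $y\ge\sqrt d$, there is nothing to prove. Otherwise $u$ is large. The number of pairs within distance $y$ has mean of order $\log^dM$, and its variance divided by its squared mean is $O(\log^{-d}M+1/u)$. Chebyshev's inequality applies.

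Taking $u=U$ gives $\epsilon\approx U^{-2/d}$. Taking disjoint sets of $\lfloor M/2\rfloor$ sources from the two databases, together with a union bound over all pairs, gives $\Delta\approx M^{-2/d}$.

#### 2) Upper bounds on $N^*$

Let $d\ge2$ and $y:=\min\{M^{-1/d},U^{-2/d}\}/\log M$. The expected number of chains from $\mathcal A$ to $\mathcal B$ whose steps are all at most $y$ is at most
$$U^2\sum_{s\ge1}M^{s-1}(Cy^d)^s\to0 .$$
So there is no such chain. Fix $(a,b)$, and let $\mathcal K$ be the set of sources of the first database reachable from $P_a$ by such steps. The other sources of that database and $Q_b$ are farther than $y$ from $\mathcal K$.

For $n\ge Cy^{-2}\log M$, all types are within $y/3$ of their sources with probability at least $\frac34$. The number of types within $y/3$ of $\mathcal K$ is then $|\mathcal K|$ under $\mathbb S_n$ and $|\mathcal K|-1$ under $\mathbb S_n^{a\to Q_b}$. Hence $N^*\le Cy^{-2}\log M$.

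Let $d=1$ and $y:=U^{-2}/\log M\le\epsilon$. By symmetry assume that $P_a<Q_b$. Let $f$ be $0$ up to $P_a+y/3$, equal to $1$ from $P_a+2y/3$ on, and linear in between. Consider the sum of $f$ over all types of the first database, for $n\ge Cy^{-2}\log M$.

For a source outside $(P_a,P_a+y)$, the value of $f$ at its type equals the value at the source, except with probability $M^{-2}$. At most $C(My+\log M)$ sources lie inside this interval, and each contributes variance at most $C/(ny^2)$. Replacing $P_a$ by $Q_b$ raises the mean by at least $1-2M^{-2}$. Chebyshev's inequality gives $N^*\le C(M/y+y^{-2}\log M)$.

#### 3) Lower bounds on $N^*$

The one-step chain gives $N^*\ge c/\epsilon^2$ in every dimension. For $d=1$, take the chain through all sources of the first database that lie between the closest unmatched pair. Its steps sum to $\epsilon$, and each is at most $2w$. So (16) also gives $N^*\ge c/(\epsilon w)$, which settles $d=1$.

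For $d\ge2$, it remains to show that $N(a,Q_b)\ge c/(w\log M)^2$. We average over random chains by the second moment method of [11], using multiscale paths of the kind introduced in [17], [18].

Index the boxes by $v\in\{0,\dots,1/w-1\}^d$. In each box choose a source $R_v\ne P_a$ of the first database. Suppose that $nw^2\log^2M\le c$ for a small constant $c$. We claim that if $v$ and $v'$ differ in one coordinate only, by an even number $2q$, then
$$\mathrm{TV}\big(\mathbb S_n^{a\to R_v},\mathbb S_n^{a\to R_{v'}}\big)\le C\sqrt n\,w\log M.\tag{17}$$
We can pass from $P_a$ to $Q_b$ by at most $d$ such moves and two replacements over distance $O(w)$. Each of these two costs $C\sqrt n\,w$. So (17) gives the required bound.

To prove (17), say that $v'=v+2qe_1$. One of the boxes $v\pm qe_2$ exists, and by symmetry we assume that $v+qe_2$ does. Let $J:=\lfloor\log_2q\rfloor+1$, and let the variables $V_{j,i}$ be independent and uniform on $[0,1]$. Define
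$$\eta_s:=\frac1J\sum_{j=0}^{J-1}\sum_{i=0}^{s-1}V_{j,\lfloor i/2^j\rfloor},\qquad\gamma_s:=v+se_1+\lfloor\eta_s\rfloor e_2,\qquad0\le s\le q .$$
Consecutive boxes of the path $\gamma$ are at distance $O(w)$.

Let $\mathbb P$ be the law of the labeled first database in which user $a$ has source $R_v$. Obtain $\mathbb P_\gamma$ by giving the representative of box $\gamma_s$ the source $R_{\gamma_{s+1}}$, for each $s<q$. After the labels are removed, $\mathbb P_\gamma$ becomes $\mathbb S_n^{a\to R_{\gamma_q}}$.

For distributions $R',R''$ within $O(w)$ of $R$, we have $\sum_xR'(x)R''(x)/R(x)\le1+Cw^2$. Let $\gamma'$ be an independent copy of $\gamma$, and put $\upsilon:=e^{Cnw^2}-1$. Then
$$1+\chi^2(\mathsf E\,\mathbb P_\gamma\,\|\,\mathbb P)\le\mathsf E\prod_{s=0}^{q-1}\big(1+\upsilon\,\mathbb 1\{\gamma_s=\gamma'_s\}\big).\tag{18}$$

For $s<s'\le q$, the indices $s,\dots,s'-1$ contain an aligned dyadic interval of length $2^j>(s'-s)/4$, with $j<J$. The variable $V_{j,i}$ of this interval does not affect $\gamma_0,\dots,\gamma_s$. Given $\gamma'$ and all other variables, it makes $\eta_{s'}$ uniform on an interval of length $2^j/J$. The conditional probability that $\gamma_{s'}=\gamma'_{s'}$ is therefore at most $4J/(s'-s)$.

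Expanding the product in (18) and applying this bound to successive meeting times gives
$$1+\chi^2(\mathsf E\,\mathbb P_\gamma\,\|\,\mathbb P)\le(1+\upsilon)\sum_{p\ge0}\big(4J(1+\log q)\,\upsilon\big)^p\le1+Cnw^2\log^2M .$$
So $\mathbb S_n^{a\to R_v}$ is within $C\sqrt n\,w\log M$ of the mixture $\mathsf E\,\mathbb S_n^{a\to R_{\gamma_q}}$. The mirror-image path from $v'$ has the same endpoint distribution. The triangle inequality now proves (17).

#### 4) The value of $\kappa$ when $U=1$

A chain through $O(1/w)$ neighboring boxes defines a matching of size $K+1$, so $\kappa\le Cw$.

Conversely, cut any chain into pieces, ending each piece at its first point at distance at least $w$ from the start of the piece. Each piece has $O(\log M)$ steps. By the Cauchy–Schwarz inequality, a complete piece with displacement $y\ge w$ has squared steps summing to at least $cwy/\log M$. These displacements add up to at least $\epsilon-w\ge1/(2\log M)$. Hence $\kappa\ge cw/\log^2M$, and Theorem 5 is proved.

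## VII. Conclusion

For finite alphabets, we determined the sample length needed to count and to identify the matches between two databases on every instance, up to a factor $O(|\mathcal X|^2\log^9(M|\mathcal X|/\delta))$. One polynomial-time test attains both bounds. Among tests that rarely undercount, neither sequential sampling nor knowledge of the distributions up to relabeling saves more than this factor.

Several questions remain. Firstly, our converse concerns sample length, and we do not determine exact error exponents. Secondly, the best possible factor is unknown; for a fixed alphabet and error probability it lies between the orders $\log M$ and $\log^9M$. Thirdly, we evaluated $N^*$ only in the worst case and for uniformly drawn sources, and a geometric formula for general configurations would be valuable.

## Appendix

### A. Proof of Lemma 1

Part (i) follows from Chernoff's bound for each symbol, the inequality $\mathrm{KL}(\mathrm{Bern}(q)\|\mathrm{Bern}(p))\ge(\sqrt q-\sqrt p)^2$, and a union bound.

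For part (ii), it suffices to show that the pointwise infimum of $P^{n_0}$ over the ball has mass at least $\frac12$. Let $\mathcal G:=\{x:\sqrt{R(x)}\ge2r\}$. Under $R^{n_0}$, a symbol outside $\mathcal G$ appears with probability at most $4n_0|\mathcal X|r^2$.

For $P$ in the ball and $x\in\mathcal G$, put $u_x:=\sqrt{P(x)/R(x)}-1$. Then $|u_x|\le r/\sqrt{R(x)}\le\frac12$, and
$$\sum_{x\in\mathcal G}R(x)u_x\ge-\tfrac12H^2(P,R)-2|\mathcal X|r^2\ge-3|\mathcal X|r^2 .$$
Consider a sequence over $\mathcal G$ with symbol counts $N_x$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we have $P^{n_0}/R^{n_0}\ge e^{-2Y}$ at this sequence, where
$$Y:=3n_0|\mathcal X|r^2+\sum_{x\in\mathcal G}\Big(\frac{r\,|N_x-n_0R(x)|}{\sqrt{R(x)}}+\frac{r^2N_x}{R(x)}\Big).$$
The variable $Y$ does not depend on $P$. With $s:=|\mathcal X|r\sqrt{n_0}\le\frac18$, its mean under $R^{n_0}$ is at most $4n_0|\mathcal X|r^2+s$. The mass of the infimum is therefore at least
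$$1-12n_0|\mathcal X|r^2-2s\ge1-6s^2-2s>\tfrac12 .$$

### B. Running Time

Step 1 takes polynomial time, and Step 4 is a bipartite matching problem. Each draw in Step 2 is accepted with probability $\frac12$.

By (12), $\pi(w)$ is an explicit multiple of the permanent of a zero–one matrix of order at most $M$. This reduction from orientations to permanents is classical [19]. Jerrum, Sinclair and Vigoda [20] showed that such a permanent can be estimated within any fixed factor greater than one, with failure probability $\delta'$, in time polynomial in the order and in $\log(1/\delta')$. Whether the permanent is zero can be decided exactly by bipartite matching.

Start from the in-degree vector of any orientation, and use estimates of $\Psi$ that are accurate within a factor $1.1$. Move from $w$ to $w+e_u-e_v$ whenever the estimate at least doubles. Each move increases $\Psi$ by a factor greater than $1.6$, and (5) holds when no move is available.

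On the support of $\pi$, the function $\log\Psi$ varies by $O(M\ell)$. We may therefore stop after $O(M\ell)$ moves, having used $O(M^3\ell)$ estimates. Choosing $\delta'$ accordingly makes all of them accurate with probability at least $1-\delta/8$.

### C. Proof of Theorem 3

In stage $j=1,2,\dots$, run the test with error parameter $\frac14$ on $q_j$ fresh segments of length $2^j$, where $q_j$ is the least odd integer at least $8\log(2j^2/\delta)$. Take the median of the resulting counts. Let $\hat K_n$ be the smallest among $\min\{M_1,M_2\}$ and the medians of the stages completed by time $n$.

By Theorem 1 and Hoeffding's inequality, the $j$-th median is below $K$ with probability at most $e^{-q_j/8}\le\delta/(2j^2)$. Summing over $j$ proves (6).

For $j\ge j_0:=\lceil\log_2(\Lambda_0N^*)\rceil$, the medians are independent, and each differs from $K$ with probability at most $\frac18$. Stage $j$ ends by time $2^{j+1}q_j$. Hence
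$$\mathsf E[\tau_K]\le\sum_{j\ge j_0}8^{-(j-j_0)}\,2^{j+1}q_j\le C\,2^{j_0}q_{j_0},$$
which is the stated upper bound.

For the lower bound, we may assume that $N^*\ge2$, and we use the tuple $\theta'$ of Section V-B. By (6), the event $\{\exists n<N^*:\hat K_n\le K\}$ has probability at most $\delta$ under $\theta'$. Under a uniformly random relabeling of $\theta$, it therefore has probability at most $\frac12+\delta$. Thus $\mathsf E[\tau_K]\ge(\frac12-\delta)N^*\ge N^*/4$ for some relabeling.
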